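# One Period of Lag Makes Markov Persuasion Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov persuasion process of Iyer, Xu and Zu, in which a sender advises myopic receivers who drive a Markov chain and see its history with a lag of $\ell$ periods. With no lag, or with no access to history, the sender's problem is a linear program. For the lags in between, it was not known whether an optimal signaling mechanism exists, how much history it needs, or how to compute it. We show that for every fixed $\ell\ge1$, no algorithm can tell whether the optimal payoff is $0$ or $1$. A sender with unrestricted memory may earn $1$ where every finite-history mechanism earns $0$. We then give a local regularity condition under which finite histories lose nothing in the limit and the problem has an exactly persuasive approximation scheme. Even under this condition an optimal mechanism need not exist. Whether the lagged history costs the sender anything is then decidable for two actions and lag one, and undecidable as soon as either number is larger.

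## 1 Introduction

A platform that advises its participants usually has fresher information than they do. A driver may know where demand was an hour ago, and where other drivers went, without knowing where demand is now. The platform's advice must be credible given that record. The advice also moves the drivers, and so writes the record that later drivers will consult.

Iyer, Xu and Zu [2023] model this feedback as a Markov persuasion process with endogenous beliefs. In their information model $\Phi_\ell$, each receiver sees all past states and actions except the latest $\ell$. They solve the full-history model $\Phi_0$ and the no-history model $\Phi_{\rm no}$ by linear programming, and they construct nearly optimal mechanisms when $\ell$ is large.

For a given lag they meet an obstacle. If a mechanism looks back $k$ periods, the receivers' beliefs depend on still older periods, which invites a longer look-back. Their Section 5.1 therefore leaves open the right dependence on history and the existence of an optimal mechanism, even for $\ell=1$. Their bilinear programs give lower bounds on the value, with no guarantee on how close these are.

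We answer these questions with three results.

1. **The value is uncomputable.** For every fixed $\ell\ge1$, no algorithm distinguishes instances of value $0$ from instances of value $1$ (Theorem 1). The instances have at most 18 actions and satisfy both assumptions of Iyer, Xu and Zu. The history needed to earn any positive payoff has no computable bound, and the restriction to finite histories can cost the sender her entire payoff.

2. **Local regularity restores approximation.** Suppose that after each state-action pair, every action is strictly optimal under some belief about the possible next states. Then $O(\epsilon^{-3}\log(1/\epsilon))$ periods of history bring the sender within $\epsilon$ of the unrestricted optimum, at every lag. For a fixed lag and number of actions, an exactly persuasive $\epsilon$-optimal mechanism can be computed in time polynomial in the input, $1/\epsilon$ and a condition number (Theorem 2).

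3. **The boundary for exact questions.** Under local regularity, it is decidable whether the sender's value equals her no-history value if there are two actions and the lag is one. For every other number of actions $m\ge2$ and lag $\ell\ge1$, this is undecidable, and so is the existence of an optimal mechanism (Theorem 3).

The sender observes everything, and her unrestricted problem is convex. The difficulty comes from the overlap between consecutive obedience constraints, which lets them pass real numbers from one period to the next.

## 2 Literature Survey

**Markov persuasion.** The model extends that of Kamenica and Gentzkow [2011]. Ely [2017] and Renault et al. [2017] study states that evolve independently of the actions. Gan et al. [2022] allow controlled transitions with exogenous priors. They obtain a linear program for myopic receivers and NP-hardness for far-sighted ones. The closest work is Iyer, Xu and Zu [2023], whose model we use.

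**Promises.** Summarizing a history by promised payoffs goes back to Spear and Srivastava [1987] and Abreu et al. [1990]. Bernasconi et al. [2023] discretize promises to persuade a far-sighted receiver approximately over a finite horizon. Gan et al. [2023] obtain exact incentive compatibility when the history is revealed after every period, and note PSPACE-hardness without that assumption. Our linear program uses the same idea of a grid of promises. Buying slack from a strictly persuasive mechanism is also familiar [Zu et al., 2021]. The new steps are to do this while $\ell$ periods are hidden, and then to remove the sender's private memory. For the latter we use the standard forgetting argument for hidden Markov models [Cappé et al., 2005].

**Undecidability in stochastic control.** Madani et al. [2003] prove undecidability for a controller who cannot observe the state. For fully observed systems, Brázdil et al. [2006] prove it for branching-time objectives, and Chen et al. [2013] for deterministic strategies in multi-objective games. From this line of work we borrow the ideas of storing counters in probabilities and checking them on side branches. Mannor and Tsitsiklis [2011] use zero-variance requirements to prove NP-hardness. We must produce these effects from obedience constraints alone, in an ergodic chain, against a sender who may randomize.

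## 3 Model

An instance consists of finite sets $\Omega$ of states and $A$ of actions, a kernel $p(\cdot\mid x)\in\Delta(\Omega)$ for $x\in\mathcal X=\Omega\times A$, a receiver utility $u:\mathcal X\to\mathbb R$, and a sender reward $v:\mathcal X\to[0,1]$. Inputs to algorithms are rational. At each time $t\in\mathbb Z$ the sender sees $\omega_t$ and privately recommends $a_t$ to a new receiver. We write $x_t=(\omega_t,a_t)$, and $\mathcal F_t$ for the history through time $t$.

### 3.1 Signaling Mechanisms and Persuasiveness

A *law* is a stationary distribution of $(x_t)$ with $\mathbf P(\omega_t=\cdot\mid\mathcal F_{t-1})=p(\cdot\mid x_{t-1})$. It has *memory $k$* if, for some mechanism $\sigma$,
$$\mathbf P(a_t=\cdot\mid \mathcal F_{t-1},\omega_t)=\sigma(\cdot\mid x_{t-k},\dots,x_{t-1},\omega_t).$$
The set of these mechanisms is $\Sigma_k$. A law with memory $k$ is thus a mechanism in $\Sigma_k$ together with an invariant distribution.

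Let $G(x)$ be the vector with coordinates
$$G_{a,a'}(\omega,b)=\mathbf 1\{b=a\}\big(u(\omega,a)-u(\omega,a')\big),\qquad a\ne a'.$$
Vector inequalities are coordinatewise. A law is *persuasive* in $\Phi_\ell$ if
$$\mathbf E[G(x_{t+\ell})\mid\mathcal F_{t-1}]\ge0\quad\text{almost surely.}\tag{1}$$
As in the programs of Iyer, Xu and Zu, the sender selects the invariant distribution, and obedience is required at the histories that occur.

### 3.2 Values and Assumptions

Let $\mathsf{OPT}(\Phi_\ell,\Sigma_k)$ be the supremum of $\mathbf E[v(x_t)]$ over persuasive laws with memory $k$. The sender's value is
$$\mathsf{OPT}(\Phi_\ell)=\sup_k\mathsf{OPT}(\Phi_\ell,\Sigma_k).$$
An *optimal mechanism* is a finite-memory one that attains it. Replacing (1) by $\mathbf E[G(x_t)]\ge0$ defines the upper bound $\mathsf{OPT}(\Phi_{\rm no})$.

Let $\mathsf{OPT}^\infty(\Phi_\ell)$ be the supremum over all persuasive laws. This supremum is attained. Indeed, by martingale convergence, (1) and the transition condition are equivalent to closed linear conditions on the probabilities of finite words, so the persuasive laws form a weakly compact set. The set is nonempty, since the sender can always recommend a best action for the realized state.

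Iyer, Xu and Zu use two assumptions.

**Assumption 1 (Unichain).** *Every stationary Markov policy induces an irreducible aperiodic chain on $\Omega$.*

**Assumption 2 (Regularity).** *Every action is optimal for the receiver on a ball of beliefs in $\Delta(\Omega)$.*

## 4 Uncomputability in Partial-history Information Models

We first simulate a Turing machine in a control problem with two lagged equality constraints. We then enforce the equalities through obedience. Machines start on a blank tape, and they accept, reject or run forever. The proofs for this section are in Appendix A.

### 4.1 Simulating a Machine with Lagged Constraints

A *ledger* is a controlled Markov chain with a finite state set $S$ and actions $\{0,1\}$. It has a *charge* $c:S\to\mathbb Q^2$, a *reset state* $\circ$, and a set of *forced states* not containing $\circ$. All state-action pairs are *legal*, except action $0$ at a forced state and action $1$ at $\circ$.

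A *run* is a stationary process $(s_t,b_t)$ adapted to some filtration $(\mathcal F_t)$, such that $s_{t+1}$ follows the ledger's kernel given $\mathcal F_t$. It is *balanced* if its pairs are almost surely legal and
$$\mathbf E[\,b_{t+\ell}\,c(s_{t+\ell})\mid\mathcal F_{t-1}]=0.\tag{2}$$
It has *finite type* if the conditional distributions of $(s_t,b_t)$ given $\mathcal F_{t-1}$ almost surely lie in one finite set, the same for all $t$. Runs obtained from finite-memory laws have finite type.

**Proposition 1.** *Fix $\ell\ge1$. From a Turing machine $M$ one can compute a ledger with the following properties.*

*(a) Every transition leads to $\circ$ with probability at least $1/2$. Every state is reachable from $\circ$ by steps that have positive probability under both actions. The charge vanishes at $\circ$ and at some forced state. If $\ell\ge2$, every state with a nonzero charge is forced, has action-independent transitions, and has only one nonzero charge coordinate.*

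*(b) Some legal history-independent policy has $\mathbf E[b_tc(s_t)]=0$ in steady state.*

*(c) If $M$ accepts, a finite-memory policy generates a balanced run. If $M$ rejects, there is no balanced run. If $M$ runs forever, there is a balanced run, but none of finite type.*

The actions at times $t$ and $t+1$ both affect (2). The constraint can therefore equate the probability of an action now with a multiple of its expected probability next period. We store two counters in a probability $y=2^{-n_1}3^{-n_2}$ and update them by multiplication. Since (2) fixes only an average, the sender could cheat by spreading $y$ across histories. We prevent this by making the second coordinate carry $y^2$, which forces the spread to have variance zero.

### 4.2 From Ledgers to Persuasion

**Theorem 1.** *Fix $\ell\ge1$. From a Turing machine $M$ one can compute an instance that satisfies Assumptions 1 and 2, has at most 18 actions and a state-independent reward in $\{0,1\}$, and has these values:*

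| $M$ | $\mathsf{OPT}(\Phi_\ell)$ | $\mathsf{OPT}^\infty(\Phi_\ell)$ |
|---|---|---|
| accepts | 1 | 1 |
| runs forever | 0 | 1 |
| rejects | 0 | 0 |

Late steps of the computation are reached very rarely, so a single illegal step must cost the sender her payoff forever. An absorbing penalty state would do this, but it would violate Assumption 1. Instead, the state records the legality of the previous step under a random key that was published in advance. The chain stays ergodic, and a receiver who remembers the key can still enforce the penalty.

**Corollary 1.** *For each $\ell\ge1$, neither $\mathsf{OPT}(\Phi_\ell)$ nor $\mathsf{OPT}^\infty(\Phi_\ell)$ can be computed with additive error less than $1/2$. Among instances with $\mathsf{OPT}(\Phi_\ell)=1$, the least $k$ with $\mathsf{OPT}(\Phi_\ell,\Sigma_k)>0$ has no computable upper bound.*

## 5 Optimal Persuasion under Local Regularity

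The beliefs that witness Assumption 2 may be impossible to induce in a receiver who knows some history. The following assumption removes this defect. The proofs for this section are in Appendix B.

**Assumption 3 (Local regularity).** *For each $x\in\mathcal X$, every action is the unique best response to some belief supported within the support of $p(\cdot\mid x)$.*

For a positive kernel, this is Assumption 2 together with the requirement that no two actions have identical utilities.

### 5.1 Approximately Optimal Persuasion at Every Lag

Assume Assumptions 1 and 3, and scale $u$ so that $G$ has entries in $[-1,1]$. There are $\eta>0$ and $\rho\in\Sigma_1$ with
$$\rho(a\mid x,\omega)\ge\eta,\qquad \mathbf E^\rho[G(x_t)\mid x_{t-1}=x]\ge\eta\qquad\text{for all }x,\omega,a.\tag{3}$$
To see this, perturb the beliefs in Assumption 3 so that they have the same support as $p(\cdot\mid x)$. Induce each with a small probability, and recommend a best action for the state on the remaining mass. A linear program finds such a $\rho$ with the largest $\eta$.

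The chain on $\mathcal X$ under $\rho$ is irreducible. Let $H$ be its largest expected hitting or return time, and define the condition number $K=4\ell H/\eta$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and let $\ell\ge1$ and $0<\epsilon<1$.*

*(i) For some $k=O\big(K^4\epsilon^{-3}\log(K/\epsilon)\big)$,*
$$\mathsf{OPT}(\Phi_\ell,\Sigma_k)\ge\mathsf{OPT}^\infty(\Phi_\ell)-\epsilon.$$
*In particular, $\mathsf{OPT}(\Phi_\ell)=\mathsf{OPT}^\infty(\Phi_\ell)$.*

*(ii) One can compute this value within $\epsilon$, together with an exactly persuasive $\epsilon$-optimal mechanism that uses a finite private register. The computation, and each period of the mechanism, take time polynomial in the input size and $(K/\epsilon)^{\ell|A|^2}$.*

The proof rests on two lemmas. The first turns an almost persuasive law into a strictly persuasive one, by alternating it with $\rho$ at secret random times.

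**Lemma 1.** *Let $T\ge K$ be an integer, and let $Q$ be a law for which the left side of (1) is at least $-\eta/(4T^2)$. There is a mechanism with a finite private register whose law $R$ makes the left side of (1) at least $\eta/(4T^2)$ and satisfies $\mathbf E_Rv\ge\mathbf E_Qv-3K/T$.*

The second replaces the register by a window of history.

**Lemma 2.** *For the law $R$ constructed in Lemma 1, there is a persuasive law with the same payoff and memory $O(KT^3\log T)$.*

### 5.2 Limits of Exact Optimization

Proposition 2 of Iyer, Xu and Zu gives a checkable sufficient condition for historical information to cost the sender nothing. Outside the smallest case, no checkable condition can be both necessary and sufficient at a given positive lag.

**Theorem 3.** *Fix $m\ge2$ and $\ell\ge1$, and consider instances with $m$ actions that satisfy Assumptions 1 and 3.*

*(i) If $(m,\ell)\ne(2,1)$, it is undecidable whether $\mathsf{OPT}(\Phi_\ell)=\mathsf{OPT}(\Phi_{\rm no})$. Some instances have no optimal mechanism, and it is undecidable whether a given instance has one.*

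*(ii) If $(m,\ell)=(2,1)$, it is decidable whether $\mathsf{OPT}(\Phi_1)=\mathsf{OPT}(\Phi_{\rm no})$.*

The instances in (i) regenerate with probability at least $1/2$ in every period, so rapid mixing does not help. In case (ii), the vector $\mathbf E[G(x_{t+1})\mid\mathcal F_t]$ is confined to a line, which leaves no room to carry both $y$ and $y^2$.

## 6 Conclusion

Between two linear programs lies a family of persuasion problems whose values cannot be approximated at all. Local regularity makes them approximable by finite-history mechanisms at every lag, although exact optimization stays undecidable.

Our reductions use exact ties and kernels with zero entries. We do not know whether Theorem 3(i) holds for strictly positive kernels. We also leave open the best exponent in Theorem 2(i), and the existence of optimal mechanisms for two actions and lag one.

## A Proofs from Section 4

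### A.1 Proofs from Section 4.1

*Proof of Proposition 1.* An instruction of a two-counter machine accepts, rejects, increments a counter, or tests a counter and decrements it if it is nonzero. An increment has one outgoing *edge*. A test has a zero edge and a decrement edge. From $M$ one can compute a two-counter machine that simulates it from empty counters and has the same outcome [Minsky, 1967]. We first make $M$ count its steps, so that the counters are unbounded if it runs forever.

**Modes.** Each *mode* $q$ in the following table has a multiplier $r(q)$ and two pairs of successors. The two entries of a pair correspond to actions $0$ and $1$.

| mode | $r$ | after *go* | after *check* |
|---|---|---|---|
| start | $0$ | next | (stop, stop) |
| increment edge of counter 1; 2 | $2$; $3$ | next | $(\mathsf B,\mathsf C)$ |
| decrement edge of counter 1; 2 | $1/2$; $1/3$ | next | $(\mathsf B,\mathsf C)$ |
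| zero edge of counter 1 | $1$ | next | $(\mathsf A_3,\text{stop})$ |
| zero edge of counter 2 | $1$ | next | $(\mathsf A_2,\text{stop})$ |
| $\mathsf A_i$, $i=2,3$ | $1/i$ | $(\mathsf A_i,\text{stop})$ | as after go |
| $\mathsf B$ | $1/2$ | $(\mathsf B,\mathsf C)$ | as after go |
| $\mathsf C$ | $1$ | $(\mathsf A_3,\text{stop})$ | as after go |
| sink | $1/2$ | (sink, sink) | as after go |
| stop | $1$ | none | none |

The pair "next" depends on the instruction to which the edge leads, or on the initial instruction in the case of start. For an increment it lists that instruction's edge twice, and for a test it lists its two edges. It is $(\mathsf B,\mathsf C)$ for accept and (sink, sink) for reject.

An *audit* is a path that begins with a choice from $(\mathsf B,\mathsf C)$ or $(\mathsf A_i,\text{stop})$ and ends at stop. From $(\mathsf B,\mathsf C)$, the possible products of multipliers are exactly $2^{-n_1}3^{-n_2}$ with integers $n_1,n_2\ge0$. From $(\mathsf A_i,\text{stop})$, they are exactly $i^{-n}$ with $n\ge0$.

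**States and transitions.** Besides $\circ$, the states are:

- *entry states* $\langle q\rangle$, for $q\ne$ stop;
- *move states* $(q,\text{go})$ and $(q,\text{check})$;
- *display states* $(q,j)$, for $j=1,2$;
- *delay states* $(q,j,n,\varsigma)$, for $1\le n\le\ell$ and $\varsigma=\pm1$.

The forced states are the delay states and the displays of start and stop. An entry state $\langle q\rangle$ *calls* $q$ under either action. A move state calls the successor selected by the action, if there is one.

Every transition goes to $\circ$ with probability $1/2$. Otherwise it proceeds as follows.

- From $\circ$, it goes to a uniformly random entry state.
- After a call of $q$, it goes to $(q,1),(q,2),(q,\text{go}),(q,\text{check})$ with probabilities $\frac14,\frac14,\frac1{32},\frac{15}{32}$.
- From $(q,j)$ under action $b$, it goes to $(q,j,1,\varsigma)$ with a random sign of mean $b/2$.
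- From $(q,j,n,\varsigma)$ with $n<\ell$, it goes to $(q,j,n+1,\varsigma)$.
- In all remaining cases, it goes to $\circ$.

**Charges.** Let $\alpha(q)=\mathbf 1\{q\ne\text{stop}\}$, and let $e_j$ be the $j$-th unit vector. Put
$$c(q,j,\ell,\varsigma)=\varsigma\,2^{\ell+1}\alpha(q)e_j.$$
If $\ell=1$, put $c(q,j)=-4r(q)^je_j$. If $\ell\ge2$, put $c(q,j,\ell-1,\varsigma)=-\varsigma\,2^{\ell+2}r(q)^je_j$ instead. All other charges are zero. Part (a) follows by inspection. In particular, the states of stop are reached through (start, check), and the displays of start have charge zero.

Let $q_t$ be the mode called by $(s_{t-1},b_{t-1})$, and define
$$y_{t,j}=8\,\mathbf P\big(s_t=(q_t,j),\,b_t=1\mid\mathcal F_{t-1}\big)\in[0,1].$$
Terms containing $y_{t,j}$ are zero if no mode is called. In a legal run, action $b$ at $(q,j)$ produces an expected charge of $-4b\,r(q)^je_j$ after $\ell-1$ periods, and of $b\,\alpha(q)e_j$ after $\ell$ periods. Hence
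$$8\,\mathbf E[b_{t+\ell}c_j(s_{t+\ell})\mid\mathcal F_{t-1}]=\alpha(q_t)y_{t,j}-4\,\mathbf E[r(q_{t+1})^jy_{t+1,j}\mid\mathcal F_{t-1}].\tag{4}$$

**Part (b).** Play $1$ at forced states, play $1$ with probability $1/48$ at the displays of $\mathsf C$, and otherwise play $0$. Then start and $\mathsf C$ are called only from their entry states, with a common frequency $\nu$, and stop is called with frequency $15\nu/64$. The expectation of (4) is $\nu(1-\frac{3}{48}-\frac{15}{16})=0$.

**Existence of balanced runs.** Suppose $M$ does not reject. An *excursion* is a stretch between visits to $\circ$. In an excursion that begins with $\langle\text{start}\rangle$, let $W$ be the product of the multipliers of the modes called after start, including the current one. Choose edges according to the machine's computation. At every edge, $W=2^{n_1}3^{n_2}$ then encodes the counters. When an audit begins, follow the one whose product is $1/W$. At a display $(q,j)$, play $1$ with probability $W^{-j}$. This is legal, because $W=1$ at start and at stop. In all other situations, play $1$ exactly at the forced states. The other excursions then never call start or stop.

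The process regenerates at $\circ$, so it has a stationary version. We check that (4) vanishes.

- Suppose $q_t\ne$ stop is called in an excursion from $\langle\text{start}\rangle$. A further call occurs with probability $1/4$, and then $r(q_{t+1})^jy_{t+1,j}=y_{t,j}$.
- If $q_t$ is stop, or is called in another excursion, both terms are zero.
- If no mode is called, then $q_{t+1}$ can only be called by an entry state. In that case $r(q_{t+1})=0$ or $y_{t+1,j}=0$.

Thus the run is balanced. If $M$ accepts, the excursions from $\langle\text{start}\rangle$ have bounded length, so the policy has finite memory.

**Every balanced run follows the computation.** Take a balanced run and condition on $s_{-1}=\langle\text{start}\rangle$, an event of positive probability. Let $\tau$ be the first $n\ge0$ with $q_n=$ stop. Define $\widetilde{\mathbf P}$ on $\mathcal F_{n-1}$ by the density
$$4^{n\wedge\tau}\,\mathbf 1\{s_i\text{ is a move state for all }0\le i<n\wedge\tau\}.$$
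A call is followed by a move state with probability $1/4$, so these are consistent probability measures. Under $\widetilde{\mathbf P}$, each step before $\tau$ is go with conditional probability $1/16$, and is check otherwise.

Put $W_n=\prod_{i=1}^{n\wedge\tau}r(q_i)$. Since (4) vanishes,
$$Y_n=W_n\,y_{n\wedge\tau,1}\qquad\text{and}\qquad Z_n=W_n^2\,y_{n\wedge\tau,2}$$
are $\widetilde{\mathbf P}$-martingales with respect to $(\mathcal F_{n-1})$. Legality gives $Y_0=Z_0=1$, and $Y_n^2=Z_n$ on $\{\tau\le n\}$. Therefore
$$\widetilde{\mathbf E}(Y_n-1)^2=\widetilde{\mathbf E}[Y_n^2-Z_n]\le\widetilde{\mathbf E}[W_n^2;\ \tau>n].\tag{5}$$

Edges are called only during an unbroken initial string of go steps. Thus the probability of calling at least $i$ edges is at most $16^{-i}$. Edges have multipliers at most $3$. On $\{\tau>n\}$, the other modes among $q_1,\dots,q_n$ have multipliers at most $1/2$, apart from at most one visit to $\mathsf C$. The right side of (5) is therefore at most
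$$\sum_{i=0}^n(9/16)^i\,4^{1-(n-i)}\le4(n+1)(9/16)^n\longrightarrow0.$$
The left side is nondecreasing in $n$. So $Y_n=1$ holds $\widetilde{\mathbf P}$-almost surely for every $n$.

Call a finite sequence of moves and modes *possible* if it has positive $\widetilde{\mathbf P}$-probability. Along such a sequence $y_{n,1}=1/W_n$. Hence $W_n\ge1$, with equality at stop. Every possible sequence that has not reached stop has possible extensions by go and by check. Once it leaves the edges, the bound $W_n\ge1$ forces it to reach stop in boundedly many steps. Consequently sink is never called, and every audit that begins has a possible completion.

Apply this to the check after an edge $q_n$. It gives $W_n=2^{n_1}3^{n_2}$ with $n_1,n_2\ge0$, and $n_i=0$ if $q_n$ is a zero edge of counter $i$. By unique factorization, $n_i$ is the number of increments minus the number of decrements of counter $i$ so far. Thus a possible sequence never decrements an empty counter, and never takes the zero edge of a nonempty one. Its edges follow the machine's computation. Since go is always possible, every finite prefix of the computation occurs.

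If $M$ rejects, sink is called, a contradiction. If $M$ runs forever, the variables $y_{n,1}$ take infinitely many values, each with positive probability, so the run does not have finite type. ∎

### A.2 Proofs from Section 4.2

*Proof of Theorem 1.* Take the ledger of Proposition 1, and let $\Theta=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$.

**The instance.** Period $t$ has a *color* $\theta_t\in\Theta$ and a *key* $(\phi_t,\psi_t)\in\Theta^2$. The state is
$$\omega_t=\big(s_t,\ \theta_t,\ (\phi_i,\psi_i)_{t+1\le i\le t+\ell+2}\big).$$
A pair $(\omega,a)$ is legal if $a\in\{0,1\}$ and $(s,a)$ is legal in the ledger. The transition into period $t$ makes three independent draws.

- The ledger moves under the action $\mathbf 1\{a_{t-1}=1\}$.
- The list of keys shifts, and a uniformly random key is appended.
- If $x_{t-1}$ is illegal, $\theta_t=\phi_t$. Otherwise $\theta_t=\pm\psi_t$ with equal probabilities.

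Let $\chi(\omega_t)=\mathbf 1\{\phi_{t+1}\perp\psi_{t+1}\}$. Receiver $t$ knows $\mathcal H_t=\mathcal F_{t-\ell-1}$, and hence knows $(\phi_t,\psi_t)$ and $\chi(\omega_t)$.

Let $D_n=\{e_1,\dots,e_n,-\sum_ie_i\}\subset\mathbb R^n$. Only the zero vector has a nonpositive inner product with every element of $D_n$. Put $w(\circ)=2\max_s\|c(s)\|_1$, put $w=-1$ at forced states, and put $w=0$ elsewhere. The $2+10+6$ actions and their utilities are
$$u(\omega,1)=0,\qquad u(\omega,0)=w(s),$$
$$u(\omega,(1,d,i))=\langle d,(\theta,c(s))\rangle-\mathbf 1\{i\ne\chi(\omega)\},\qquad d\in D_4,\ i\in\{0,1\},$$
$$u(\omega,(0,d,i))=w(s)+\langle d,\theta\rangle-\mathbf 1\{i\ne\chi(\omega)\},\qquad d\in D_2,\ i\in\{0,1\}.$$
The reward is $v=\mathbf 1\{a\in\{0,1\}\}$.

**The assumptions.** Fix a target state, with color $\theta$, and any sufficiently large $n$. By Proposition 1(a), the ledger can go to $\circ$, wait there, and reach its target at exactly time $n$, whatever the actions. The new keys can take any prescribed values. If the key of period $n$ is $(\theta,\theta)$, the color $\theta$ has positive probability after legal and illegal pairs alike. This proves Assumption 1.

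Consider beliefs with $s$ fixed and with $\theta$ and $\chi$ uniform. For $s=\circ$, action $0$ is uniquely optimal. For a forced state with zero charge, action $1$ is uniquely optimal. Delete every action that is not optimal on any ball, which can be tested by linear programming. The optimality regions of the remaining actions are closed and have dense union, so the receiver's maximal expected utility is unchanged at every belief. Thus Assumption 2 holds, and obedience still implies the inequalities against all 18 actions.

**A balanced run gives payoff 1.** Add independent keys and color signs to a balanced run. All pairs are legal, so $\theta_t$ has mean zero given $\mathcal H_t,s_t,a_t$. Recommendation $1$ is obeyed, by (2) and because it is made only where $w\le0$. Recommendation $0$ is obeyed because
$$\mathbf E[\mathbf 1\{a_t=0\}w(s_t)\mid\mathcal H_t]\ge w(\circ)/2=\max_s\|c(s)\|_1.$$
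The resulting law has payoff $1$. It has finite memory if the ledger policy does.

**A positive payoff gives a balanced run.** Take a persuasive law. Let $N_t=\mathbf 1\{a_t\in\{0,1\}\}$, and let $L_t\le N_t$ indicate that $x_t$ is legal. For $b\in\{0,1\}$, compare recommendation $b$ with the actions $(b,d,\chi(\omega_t))$. This gives
$$\mathbf E[N_t\theta_t\mid\mathcal H_t]=0,\qquad\mathbf E[\mathbf 1\{a_t=1\}c(s_t)\mid\mathcal H_t]=0.\tag{6}$$

If $\phi_t\perp\psi_t$, take the inner product of the first equation with $\phi_t$. It yields $\mathbf E[N_t(1-L_{t-1})\mid\mathcal H_t]=0$, so $N_t\le L_{t-1}$. Otherwise $\theta_t=\pm\phi_t$, and
$$\mathbf E[N_t\mid\mathcal H_t]=2\,\mathbf E[N_t\mathbf 1\{\theta_t=-\phi_t\}\mid\mathcal H_t]\le2\,\mathbf P(\theta_t=-\phi_t\mid\mathcal H_t)=\mathbf E[L_{t-1}\mid\mathcal H_t].$$
In both cases
$$\mathbf E[L_t\mid\mathcal H_t]\le\mathbf E[N_t\mid\mathcal H_t]\le\mathbf E[L_{t-1}\mid\mathcal H_t].$$
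By stationarity these are equalities. It follows that $N_t=L_t$, that $L_t=L_{t-1}$ whenever $\phi_t\perp\psi_t$, and that $\lambda_t=\mathbf E[L_{t+\ell}\mid\mathcal F_t]$ is a martingale.

A bounded stationary martingale has increments of variance zero, so $\lambda_t=\lambda$ does not depend on $t$. Almost surely there is a $t$ for which the keys of periods $t+1,\dots,t+\ell$ are all orthogonal pairs. These keys are part of $\omega_t$, so then $\lambda_t=L_t$. Hence $\lambda\in\{0,1\}$, and $L_t=\lambda$ for all $t$ almost surely.

The payoff is therefore $\mathbf P(\lambda=1)$. If it is positive, condition on $\{\lambda=1\}$. Up to null sets this event is shift-invariant and belongs to every $\mathcal F_t$. Conditioning thus preserves stationarity and all conditional probabilities given the past. By (6), $(s_t,a_t)$ is then a balanced run. It has finite type if the law has finite memory. The table now follows from Proposition 1(c). ∎

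*Remark.* The column for $\mathsf{OPT}(\Phi_\ell)$ is unchanged if obedience is also required after histories of probability zero. In the accepting case, recommend a best action for the state whenever the current window has probability zero. As $\theta\ne0$, that action is neither $0$ nor $1$. All later windows then have probability zero as well, so all later recommendations are best actions.

*Proof of Corollary 1.* An approximation of either value would decide whether $M$ accepts or whether it rejects. For a given $k$, the statement $\mathsf{OPT}(\Phi_\ell,\Sigma_k)>0$ asserts that a finite system of polynomial equations and inequalities has a real solution, which is decidable [Tarski, 1951]. A computable bound on $k$ would therefore decide whether $M$ accepts. ∎

## B Proofs from Section 5

### B.1 Proofs from Section 5.1

Put $\kappa=\eta/(4\ell)$ and $\zeta=T^{-2}$, so that $K=H/\kappa\ge4$. Mean return times are reciprocals of stationary probabilities, so $|\mathcal X|\le H\le T$.

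*Proof of Lemma 1.* **The mechanism.** The register $\xi_t$ is set after $x_{t-1}$ and before $\omega_t$. It holds either a *target* $x\in\mathcal X$ with $Q(x)>0$, or an *age* $n\in\{1,\dots,T\}$. With a target, the sender is *idle* and uses $\rho$. At age $n$, she recommends according to
$$Q(a_t=\cdot\mid x_{t-n},\dots,x_{t-1},\omega_t).$$
Targets are always *available*. Age $n$ is available if the last $n$ pairs have positive $Q$-probability.

With probability $1-\zeta$, the update is *ordinary*:

- An age $n<T$ is incremented.
- Age $T$ is replaced by a fresh target drawn from the marginal of $Q$.
- A target equal to $x_{t-1}$ is replaced by age $1$ with probability $\kappa$. In all other cases a target is kept.

With probability $\zeta$, independently of the past, there is a *shock*. The register then takes a uniformly random target with probability $1-\kappa$, and a uniformly random available value with probability $\kappa$.

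The register always holds an available value, and $\Xi_t=(\xi_t,x_{t-T},\dots,x_{t-1})$ is a finite Markov chain. Take a stationary version, and let $R$ be the law of $(x_t)$.

**Persuasiveness.** Condition on everything through $x_{t-1}$, including past register values. Let $I_i$ be the event that the sender is idle at time $i$. Let $J_i$ be the event that $\xi_i$ is an age not obtained by an ordinary increment. For $t<i\le t+\ell$, the update rule gives
$$\mathbf P(J_i)\le\frac{\kappa}{1-\kappa}\mathbf P(I_i),\qquad\mathbf P(I_{t+\ell})\ge(1-\kappa)^{\ell-1}\mathbf P(I_i),\qquad\mathbf P(I_{t+\ell})\ge\tfrac34\zeta.$$
Since $(1-\kappa)^\ell\ge3/4$, the union of these $J_i$ has probability at most $\frac\eta3\mathbf P(I_{t+\ell})$.

Split the expectation of $G(x_{t+\ell})$ over three events.

- By (3), $I_{t+\ell}$ contributes at least $\eta\,\mathbf P(I_{t+\ell})$.
- Suppose $\xi_t$ is an age $n$ and the next $\ell$ updates are ordinary increments. Given $n$, this depends only on the independent shock coins. So $x_t,\dots,x_{t+\ell}$ have their $Q$-distribution given the preceding $n$ pairs, and the contribution is at least $-\eta\zeta/4$.
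- The remaining event lies in $\bigcup_iJ_i$, and contributes at least $-\frac\eta3\mathbf P(I_{t+\ell})$.

The total is at least $\frac{2\eta}{3}\cdot\frac{3\zeta}{4}-\frac{\eta\zeta}4=\frac{\eta\zeta}{4}$. Averaging over the private information preserves this bound.

**Payoff.** Let $h(\Xi_t)$ be the expected sum of $\mathbf E_Qv-v(x_i)$, from period $t$ through the first period of age $T$, when shocks are switched off. The expected idle time is at most $H/\kappa=K$, so $|h|\le T+K\le2T$.

If the target is freshly drawn from $Q$, the $T$ periods that follow the idle phase have their stationary $Q$-distribution. The average of $h$ over a fresh target is therefore at most $K$. Shocks change the expectation of the next value of $h$ by at most $4T\zeta$. Thus
$$\mathbf E[\mathbf E_Qv-v(x_t)\mid\Xi_t]\le h(\Xi_t)-\mathbf E[h(\Xi_{t+1})\mid\Xi_t]+K\mathbf 1\{\xi_t=T\}+4/T.$$
Two periods of age $T$ that are less than $T$ apart are separated by a shock, so $\mathbf P(\xi_t=T)\le1/T+\zeta$. Taking expectations gives $\mathbf E_Qv-\mathbf E_Rv\le(K+5)/T\le3K/T$. ∎

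*Proof of Lemma 2.* Put
$$\gamma=\frac{\zeta\kappa}{2T},\qquad k=T+\Big\lceil\gamma^{-1}\ln\frac{8(\ell+1)}{\eta\zeta}\Big\rceil=O(KT^3\log T).$$
Let $\sigma\in\Sigma_k$ be the $R$-conditional distribution of $a_t$ given the last $k$ pairs and $\omega_t$. The length-$k$ marginal of $R$ is invariant for $\sigma$, so the resulting law has payoff $\mathbf E_Rv$.

Under $R$, condition on a word $x_{t-k'},\dots,x_{t-1}$ of positive probability, with $k'\ge k$. Let $t_0=t-k+T$. The conditional distribution of $\xi_{t_0},\dots,\xi_t$ is proportional to
$$\mu(\xi_{t_0})\prod_{i=t_0}^{t-1}f_i(\xi_i)\,\Pi_i(\xi_i,\xi_{i+1}).$$
Here $f_i$ is the probability of the observed recommendation and $\Pi_i$ is the update kernel. Both depend only on the last $k$ pairs. Older pairs enter only through $\mu$.

This distribution is that of a Markov chain whose transition from $\xi$ is proportional to $\Pi_i(\xi,\xi')B_{i+1}(\xi')$, where $B_{i+1}$ is the likelihood of the remaining observations. Shocks ensure that $\gamma\le\Pi_i(\xi,\xi')\le1$ for every available $\xi'$. Each transition therefore dominates $\gamma$ times the normalization of $B_{i+1}$ on the available values, which does not depend on $\xi$. By coupling, changing $\mu$ changes the distribution of $\xi_t$ by at most $(1-\gamma)^{k-T}$ in total variation.

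Given the word, $\omega_t$ is independent of $\xi_t$. So the same bound compares $\sigma$ with the $R$-conditional recommendation given any longer word. Given a word of length $k$, the distributions of the next $\ell+1$ pairs under $\sigma$ and under $R$ are thus within $(\ell+1)(1-\gamma)^{k-T}$. Their expectations of $G(x_{t+\ell})$ differ by at most twice this amount, which is at most $\eta\zeta/4$. The slack from Lemma 1 now gives (1). ∎

*Proof of Theorem 2.* Let $T=\lceil3K/\epsilon\rceil$. For (i), apply Lemmas 1 and 2 to a law attaining $\mathsf{OPT}^\infty(\Phi_\ell)$.

For (ii), let $1/\delta=\lceil4(\ell+1)T^2/\eta\rceil$. A *promise* is a list $\beta=(\beta^1,\dots,\beta^\ell)$ of vectors indexed like $G$, with entries in $\delta\mathbb Z\cap[-1,1]$. Write $\beta_t^0=G(x_t)$ and $\beta_t^{\ell+1}=0$. Maximize $\mathbf E\,v(x_0)$ over distributions of $((x_0,\beta_0),(x_1,\beta_1))$ with equal marginals, subject to
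$$\mathbf P(\omega_1=\cdot\mid x_0,\beta_0)=p(\cdot\mid x_0),\qquad\mathbf E[\beta_1^{j-1}\mid x_0,\beta_0]\ge\beta_0^j-\delta\quad(1\le j\le\ell+1).$$
After multiplication by $\mathbf P(x_0,\beta_0)$, this is a linear program of the stated size. Let $U$ be its value.

Any persuasive law gives a feasible solution, by taking $\beta_t^j$ to be $\mathbf E[G(x_{t+j})\mid\mathcal F_t]$ rounded down. Hence $U\ge\mathsf{OPT}^\infty(\Phi_\ell)$.

Conversely, an optimal solution defines a stationary Markov chain $(x_t,\beta_t)$. Let $Q$ be the law of $(x_t)$. Chaining the $\ell+1$ inequalities shows that the left side of (1) under $Q$ is at least $-(\ell+1)\delta\ge-\eta/(4T^2)$. Lemma 1 gives a persuasive mechanism with payoff at least $U-\epsilon$. It needs only the $Q$-probabilities of words of length at most $T+1$, and each is computed by matrix products from the solution. ∎

### B.2 Proofs from Section 5.2

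*Proof of Theorem 3(i).* Take the ledger of Proposition 1, and let $A=\{0,\dots,m-1\}$. Replace $\circ$ by copies $\circ_0,\dots,\circ_{m-1}$, one of which is drawn uniformly at each reset. Actions $a\ge2$ are illegal and have the transitions of action $0$. Assumption 1 follows from Proposition 1(a). The utilities below make action $i$ uniquely optimal at $\circ_i$, which gives Assumption 3.

**Case $m\ge3$.** Outside the reset states, put
$$u(s,1)=0,\qquad u(s,0)=-c_1(s),\qquad u(s,a)=-c_2(s)\quad(a\ge2).$$
Put $u(\circ_i,a)=\mathbf 1\{a=i\}$, except that $u(\circ_0,0)=1+2m\max_s\|c(s)\|_1$. Let $\widehat G=(G_{1,0},G_{1,2})$. On legal pairs, $\widehat G(s,b)=b\,c(s)$. Under a legal law, recommendation $0$ is always obeyed. Indeed, the resets contribute at least $\max_s\|c(s)\|_1$ to each of its constraints, and the other states subtract at most that amount.

**Case $m=2$, $\ell\ge2$.** At states with $c_2\ne0$, interchange the names of the two actions, so that the legal action is $0$. By Proposition 1(a), this does not affect transitions. Put $u(\circ_i,a)=\mathbf 1\{a=i\}$. Elsewhere put $u(s,0)=0$ and $u(s,1)=c_1(s)-c_2(s)$. Let $\widehat G=(G_{1,0},G_{0,1})$. On legal pairs outside the resets, $\widehat G$ equals the ledger's $b\,c(s)$. The contributions of the two reset states cancel in expectation given the past.

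**The reduction.** In both cases, a legal law is balanced exactly when $\mathbf E[\widehat G(x_{t+\ell})\mid\mathcal F_{t-1}]=0$, and it is then persuasive. Up to a positive affine rescaling into $[0,1]$, let
$$v=-\widehat G_1-\widehat G_2-\mathbf 1\{\text{the pair is illegal}\}.$$
Every law with $\mathbf EG\ge0$ has payoff at most $0$, and Proposition 1(b) provides such a law with payoff $0$. Thus $\mathsf{OPT}(\Phi_{\rm no})=0$. A persuasive law has payoff $0$ exactly when it is balanced, because a nonnegative conditional expectation with mean zero vanishes. Proposition 1(c) gives three cases.

- If $M$ rejects, then $\mathsf{OPT}(\Phi_\ell)\le\mathsf{OPT}^\infty(\Phi_\ell)<0$, since the latter value is attained.
- If $M$ accepts, a finite-memory mechanism attains $0$.
- If $M$ runs forever, then $\mathsf{OPT}(\Phi_\ell)=\mathsf{OPT}^\infty(\Phi_\ell)=0$ by Theorem 2, and no finite-memory mechanism attains it.

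Hence $\mathsf{OPT}(\Phi_\ell)=\mathsf{OPT}(\Phi_{\rm no})$ exactly when $M$ does not reject. For machines with no rejecting state, an optimal mechanism exists exactly when $M$ halts. ∎

*Proof of Theorem 3(ii).* The value $\mathsf{OPT}(\Phi_{\rm no})$ is the maximum of $\sum_xz(x)v(x)$ over stationary state-action frequencies $z$ with $\sum_xz(x)G(x)\ge0$. By linear programming duality, we can compute $\lambda\ge0$ and $f:\Omega\to\mathbb Q$ such that, for every $x=(\omega,a)$,
$$g(x):=\mathsf{OPT}(\Phi_{\rm no})+f(\omega)-\sum_{\omega'}p(\omega'\mid x)f(\omega')-v(x)-\lambda\cdot G(x)\ge0.$$
Every law satisfies $\mathsf{OPT}(\Phi_{\rm no})-\mathbf Ev=\mathbf Eg+\lambda\cdot\mathbf EG$. Let $\mathcal C=\{\beta\ge0:\lambda\cdot\beta=0\}$. By Theorem 2 and the attainment of $\mathsf{OPT}^\infty(\Phi_1)$, the two values agree exactly when some law satisfies
$$g(x_t)=0\quad\text{and}\quad\mathbf E[G(x_{t+2})\mid\mathcal F_t]\in\mathcal C\qquad\text{almost surely.}\tag{7}$$

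We claim that this holds exactly when some stationary Markov chain on $\mathcal X\times\{-,+\}$, consistent with $p$, satisfies (7) in its own filtration. The existence of such a chain is a finite system of polynomial equations and inequalities, so the claim gives decidability [Tarski, 1951]. A chain yields a law satisfying (7) because $\mathcal C$ is convex.

Conversely, take a law satisfying (7). Let $\mathcal X_+$ be the set of pairs of positive probability, and let $\beta_t=\mathbf E[G(x_{t+1})\mid\mathcal F_t]\in\mathbb R^2$. The difference $G_{1,0}-G_{0,1}$ does not depend on the action, so $\beta_t$ lies on a line determined by $x_t$. For $x\in\mathcal X_+$, let $[\beta_x^-,\beta_x^+]$ be the smallest closed segment that contains $\beta_t$ almost surely on $\{x_t=x\}$.

Consider the distributions $\mu$ on $\mathcal X_+\times\{-,+\}$ that have state marginal $p(\cdot\mid x)$ and satisfy $\sum\mu(x',\varsigma)\beta_{x'}^\varsigma\in\mathcal C$. Let $V_x$ be the compact set of the vectors $\sum\mu(x',\varsigma)G(x')$ that they produce.

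Almost surely $\beta_t\in V_{x_t}$. To see this, round $\beta_{t+1}$ at random to an endpoint of its segment, preserving its mean, and let $\mu$ be the distribution of $x_{t+1}$ and the chosen sign given $\mathcal F_t$. Since $V_x$ is closed, it contains both $\beta_x^-$ and $\beta_x^+$.

Use a distribution witnessing $\beta_x^\varsigma\in V_x$ as the transition from $(x,\varsigma)$. In any stationary version of this chain, $g(x_t)=0$ and
$$\mathbf E[G(x_{t+2})\mid x_t,\varsigma_t]=\mathbf E\big[\beta_{x_{t+1}}^{\varsigma_{t+1}}\mid x_t,\varsigma_t\big]\in\mathcal C.$$
This proves the claim. ∎
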